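# Who Is Committed? A Revealed Preference Analysis of Mutual Consent in Marriage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one cross-section of a stable marriage market reveals about which couples need mutual consent to divorce. When divorce transfers are allowed and all potential couples face the same private prices, the possible sets of non-committed couples are the antichains of a partial order, and a smallest set of committed couples can be found in polynomial time. With arbitrarily small price variation this problem is NP-hard and, given enough goods, any nonempty family closed under supersets can be the identified set. We then study large random markets in which outside options vary smoothly, the types of non-committed couples have densities bounded below, and the outcomes of committed couples have bounded densities. There, any smallest committed set recovers the true one at the minimax rate, up to a constant, whenever that rate improves on labeling every couple committed. In the standard specification with one public good, assignable private consumption and a fixed share of non-committed couples, the expected number of misclassified couples stays bounded as the market grows.

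## 1 Introduction

Marital stability restricts how spouses can share their resources, and Cherchye et al. (2017) turned these restrictions into nonparametric bounds on individual consumption. Freer and Surana (2021) extended the analysis to markets in which some couples are *committed*, meaning that neither spouse can leave without the other's agreement. Their characterization takes the set of committed couples as part of the data.

That set is rarely recorded. Commitment can come from the law, from children or from joint assets (Lafortune and Low, 2023), and none of these is a perfect proxy for it. Freer and Surana note that commitment could be treated as unknown, and their Appendix B.3 gives a mixed integer program with one binary variable per couple for this purpose. They do not study its solutions. One might expect these to say little. Commitment only removes blocking coalitions, so if the data can be rationalized at all, they can be rationalized by declaring everyone committed.

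This paper asks which commitment patterns are consistent with a data set, and whether the most parsimonious pattern is close to the true one. We obtain three results.

First, suppose that transfers are allowed and private prices are common across potential couples. Then the data define a partial order, and a group of couples can be jointly non-committed exactly when it is an antichain (Theorem 1). Under the price and income assumptions used in applications, the order has a closed form and it does not matter whether transfers are allowed.

Second, common prices are the exact boundary of this structure (Theorem 2). With transfers and at least four couples, any other table of private prices admits data for which checking couples two at a time is insufficient. Arbitrarily small price variation can produce any nonempty family closed under supersets, if there are enough goods. One private good with two price levels already makes the smallest committed set NP-hard to find.

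Third, and most importantly, parsimony recovers the truth in large markets. Consider $n_0$ non-committed and $n_1$ committed couples whose outside options vary smoothly with a $D$-dimensional type. Let $\delta$ bound the private expenditure that cannot be assigned to either spouse. Under the density conditions of Section 4, every smallest committed set misclassifies

$$O\big(n_1(\delta+n_0^{-1/D})\big)$$

couples in expectation, with or without transfers (Theorem 3). In the worst case, no rule improves by more than a constant factor on the smaller of this bound and $n_0$, the error from calling everyone committed (Theorem 4).

Our results complement tests of intertemporal commitment, which concern the related question of whether spouses renegotiate after shocks and which rely on variation over time (Mazzocco, 2007; Lise and Yamada, 2019). Chiappori et al. (2026) point out that long time series would allow their test to be run household by household. We classify households from a single cross-section. Our criterion resembles the index of Houtman and Maks (1985) and its analogues for aggregate matchings (Demuynck and Salman, 2022). The difference is that a committed couple is not deleted from the data, since it can still be a link in a chain of remarriages.

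Two of our tools come from other fields. Theorem 1 reduces the problem to difference constraints with optional interval bounds, and the passage from such systems to antichains is due to Kumar (2004). Arias-Castro et al. (2005, 2006) study how many random points a regular curve can pass through, and when a curve hidden among random points can be detected. Lemma 2 is a bound of their kind. Applied to the whole market, it gives $O(\sqrt{n_1})$ errors when $D=1$ and $\delta=0$. We localize it to obtain $O(n_1/n_0)$.

Section 2 sets up the model. Section 3 characterizes the identified set, Section 4 treats large markets, and Section 5 concludes. The Appendix contains the proofs.

## 2 Stable Marriage with Unobserved Commitment

### 2.1 Preliminaries

**Couples and Budgets.** The observed couples are $N=\{1,\dots,n\}$, and $\bar N=N\cup\{0\}$. The pair $(i,j)$ is the household formed by husband $i$ and wife $j$. The pairs $(i,0)$ and $(0,j)$ stand for living alone. Household $(i,j)$ has income $y_{ij}>0$ and faces prices $p_{ij}\in\mathbb R^k_{++}$ for private goods and $P_{ij}\in\mathbb R^K_{++}$ for public goods.

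**Consumption.** Couple $i$ spends all of $y_{ii}$ on a private bundle $q_i$ and a public bundle $Q_i$. The husband receives $x_i$ and the wife receives $q_i-x_i$. We know only that $x_i$ lies in a nonempty closed box $X_i\subseteq[0,q_i]$, which is a single point when private consumption is fully assignable. Put $X=\prod_iX_i$ and $x_0=q_0=Q_0=0$. A data set consists of all prices, incomes, bundles $(q_i,Q_i)$ and boxes $X_i$.

**Preferences.** Each individual has a continuous, concave utility function over own private consumption and public consumption. Utilities are monotone, meaning that more of every good is strictly better. They may differ freely across individuals.

**Core.** Let $V\subseteq N$ be the committed couples. A coalition is *permissible* if it contains both spouses or neither spouse of each couple in $V$. It *blocks* if its members can form households among themselves and afford bundles that make all of them weakly better off and one strictly better off. When *transfers* are allowed, two spouses who both belong to the coalition may move money between their new households. An allocation is in the core (with transfers) if no permissible coalition blocks it (with transfers).

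### 2.2 Identified Set

**Definition 1.** A set $V\subseteq N$ is **admissible (with transfers)** if there are utilities and an $x\in X$ for which the allocation is in the core (with transfers) when the committed couples are $V$. The **identified set** is the family of admissible sets.

Every superset of an admissible set is admissible. To describe the identified set further, define

$$a_{ij}(x)=p_{ij}\cdot(x_i-x_j)+c_{ij},\qquad c_{ij}=p_{ij}\cdot q_j+P_{ij}\cdot(Q_i\vee Q_j)-y_{ij},$$

where $\vee$ is the coordinatewise maximum. Thus $a_{ij}(x)$ is the extra income that household $(i,j)$ needs to give its members at least what they now consume. In particular, $a_{ii}=0$.

A *permissible path* is a sequence $i_0,\dots,i_r$ in $\bar N$ that is either a simple cycle or a simple path with $i_0,i_r\notin V$. The vertex $0$ may occur only as an endpoint. The edge $(i,j)$ has weight $a_{ij}(x)$.

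**Lemma 1** (Freer and Surana). *(i) $V$ is admissible without transfers if and only if, for some $x\in X$, no permissible path has all weights nonpositive and one weight negative.*

*(ii) $V$ is admissible with transfers if and only if, for some $x\in X$, every permissible path has nonnegative total weight. Equivalently, there are $x\in X$ and $z\in\mathbb R^{\bar N}$ such that*

$$z_i-z_j\le a_{ij}(x)\ \text{ for all } i\ne j,\qquad z_i=0\ \text{ for all } i\notin V.\tag{1}$$

Freer and Surana state these conditions with strictly positive Lindahl prices as further unknowns. Our weights are the maxima of theirs over nonnegative Lindahl prices. Because the two versions can differ at ties, the Appendix includes a short proof of this one.

## 3 Revealed Commitment

### 3.1 Common Prices

Suppose transfers are allowed and $p_{ij}=p$ for all distinct $i,j\in N$. Public prices, incomes and the prices faced by singles remain arbitrary.

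**Revealed Order.** We read $z_i$ as a divorce payment received by husband $i$, and $p\cdot x_i-z_i$ as his private expenditure net of that payment. The options of living alone confine this quantity to the interval

$$I_i=\{p\cdot x_i-z_i:\ x_i\in X_i,\ -a_{0i}(x)\le z_i\le a_{i0}(x)\}.$$

If the couple is non-committed, they confine it to the subinterval

$$U_i=\{p\cdot x_i:\ x_i\in X_i,\ a_{0i}(x)\ge0,\ a_{i0}(x)\ge0\}.$$

Write $U_i=[\ell_i,u_i]$ when it is nonempty. Define edge lengths $b_{ij}=c_{ij}$ for distinct $i,j\in N$, together with $b_{0i}=\max I_i$ and $b_{i0}=-\min I_i$. If there is no negative cycle, let $d(i,j)$ be the length of a shortest path from $i$ to $j$, with $d(i,i)=0$.

**Definition 2.** Couple $i$ is **eligible** if $U_i\neq\emptyset$, $\ell_i\le d(0,i)$ and $u_i+d(i,0)\ge0$. On the set $E$ of eligible couples, the **revealed order** is

$$i\prec j\iff u_i+d(i,j)<\ell_j .$$

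Intuitively, $i\prec j$ says that a chain of remarriages from husband $i$ to wife $j$ is profitable, even if both are treated as well as their spouses can accept. One of the two must therefore be unable to leave.

**Theorem 1.** *Suppose transfers are allowed and $p_{ij}=p$ for all distinct $i,j\in N$. The identified set is nonempty if and only if every $I_i$ is nonempty and $b$ has no negative cycle. In that case $\prec$ is a strict partial order on $E$, and*

$$V\text{ is admissible}\iff N\setminus V\text{ is an antichain of }(E,\prec).$$

*Every strict partial order on every subset of $N$ arises in this way.*

Let $\nu$ be the largest number of pairs $i\prec j$ in which no husband $i$ and no wife $j$ is used twice. By Dilworth (1950) and Fulkerson (1956), a largest antichain has $|E|-\nu$ elements and can be read off a maximum bipartite matching. The order itself requires only linear programs and shortest paths. This gives the following.

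**Corollary 1.** *In the setting of Theorem 1, if the identified set is nonempty, its smallest members have $n-|E|+\nu$ couples. One of them can be computed in polynomial time.*

**Standard Specification.** Applications usually assume more. We call a data set *standard* if every household, including current couples and singles, faces the same prices $(p,P)$ and has income $y_{ij}=y^m_i+y^w_j$, where $y_0^m=y_0^w=0$. Define

$$e_i=p\cdot x_i+\tfrac12P\cdot Q_i-y_i^m,\qquad \Delta_{ij}=\tfrac12\sum_{J=1}^KP_J\,|Q_{iJ}-Q_{jJ}|.$$

Here $e_i$ is the amount by which the husband's consumption exceeds his income when public expenditure is split equally. As $x_i$ ranges over $X_i$, it ranges over an observed interval with midpoint $s_i$ and length $\delta_i$. Put $s_0=\delta_0=0$.

**Proposition 1.** *For a standard data set, with or without transfers, $V$ is admissible if and only if*

$$|s_i-s_j|\le\Delta_{ij}+\tfrac12(\delta_i+\delta_j)\quad\text{for all } i,j\in\bar N\setminus V.\tag{2}$$

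Suppose there is one public good and private consumption is assignable. Each spouse's income less private spending is his or her contribution to the public good. The two contributions are $\frac12PQ_i\mp s_i$. Condition (2) says that, among non-committed couples, contributions are nonnegative and positively assorted. A largest set of non-committed couples is thus a longest weakly increasing subsequence of the nonnegative contribution pairs.

For example, let five couples contribute $(1,1)$, $(2,3)$, $(6,2)$, $(3,4)$ and $(4,5)$. Husband 3 and wife 2 could spend 9 on the public good, against 8 and 5 in their current marriages. Wives 4 and 5 give similar conflicts. The data reveal that either couple 3 is committed or couples 2, 4 and 5 all are.

### 3.2 Price Variation

Freer and Surana show that private prices must vary if the consumption of committed spouses is to be identified. We now show what such variation does to the identification of commitment.

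Call the identified set *pairwise* if $N\setminus F$ is admissible whenever $N\setminus F'$ is admissible for every $F'\subseteq F$ with $|F'|\le2$.

**Theorem 2.** *Suppose transfers are allowed, and fix a rational $\varepsilon\in(0,1)$.*

*(i) Let $n\ge4$ and fix the private prices. The identified set is pairwise for every data set with these prices if and only if $p_{ij}$ is the same for all distinct $i,j\in N$.*

*(ii) Every nonempty family of subsets of $N$ that is closed under supersets is the identified set of a data set on the same $n$ couples, with all private prices in $[1-\varepsilon,1+\varepsilon]$. One private good per minimal member of the family suffices.*

*(iii) Finding a smallest admissible set is NP-hard, even with one public good and one private good whose price is always $1$ or $1+\varepsilon$.*

**Remarks.** Part (ii) shows that closure under supersets is the only general restriction on the identified set. The construction in part (iii) has two regions with different price levels, and each new couple settles in the husband's region. Together with Corollary 1, it shows that in the model with transfers the integer variables for commitment can be dispensed with under common prices, but not in general unless P = NP.

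## 4 Large Markets

We now ask whether a smallest admissible set is close to the true set $V$. Let $n_1=|V|$ and $n_0=n-n_1$, both positive, and write $\|\cdot\|$ for the maximum norm.

### 4.1 Set-up

**Assumption 1** (Smooth outside options). There are constants $L>0$ and $\delta\ge0$, and each couple has a type $\theta_i\in[0,1]^D$ and an index $s_i\in\mathbb R$, such that

$$a_{ij}(x)\le s_i-s_j+L\|\theta_i-\theta_j\|+\delta\quad\text{for all distinct } i,j\in N\text{ and all } x\in X .$$

A standard data set with $Q_i\in[0,1]^K$ and $\delta_i\le\delta$ satisfies this with $\theta_i=Q_i$, $D=K$ and $L=\frac12\sum_JP_J$.

The assumption also allows price and income variation. Suppose that bundles are bounded and $\theta_i$ includes $Q_i$. Suppose also that $p_{ij}$, $P_{ij}$ and $y_{ij}-y_i^m-y_j^w$ are Lipschitz functions of $(\theta_i,\theta_j)$ for all $i,j\in N$. Subtracting $a_{jj}=0$ gives

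$$a_{ij}(x)=(p_{ii}\cdot x_i-y_i^m)-(p_{jj}\cdot x_j-y_j^m)+O(\|\theta_i-\theta_j\|).$$

We can then take $s_i$ to be the midpoint of the range of $p_{ii}\cdot x_i-y_i^m$, and $\delta$ to be a bound on non-assignable private expenditure.

**Assumption 2** (Sampling). The data are random, and $V$ is admissible with probability one. The types of the non-committed couples are independent, with densities at least $\beta>0$ on $[0,1]^D$. Given $(\theta_i,s_i)_{i\notin V}$, the pairs $(\theta_j,s_j)$ for $j\in V$ are independent, with densities at most $B$.

The last requirement is the identifying one. Competition pins down the index of a non-committed couple, up to $\delta$, once there are other non-committed couples of nearly the same type. A committed couple is sheltered from this competition. For example, a shock to relative earnings that does not pass through to consumption moves its index. Assumption 2 requires some idiosyncratic variation of this kind, but its distribution need not be known.

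### 4.2 Recovery

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with or without transfers. Let $\hat V$ be any admissible set with $|\hat V|\le|V|$, such as a smallest one. Then*

$$\mathbb E\,|\hat V\,\triangle\,V|\le C\,n_1\big(\delta+n_0^{-1/D}\big),$$

*where $\triangle$ denotes symmetric difference and $C$ depends only on $D$, $L$, $\beta$ and $B$.*

The idea is as follows. Non-committed couples lie near a Lipschitz surface in $(\theta,s)$-space. Take $\delta=0$, and consider calling a committed couple at height $r$ above this surface non-committed. This forces us to call about $n_0r^D$ of its non-committed neighbors committed. For $r$ much larger than $n_0^{-1/D}$, the sacrifice pays only if many other committed couples can be relabeled at the same time, and we show that this is exponentially unlikely.

The next result shows that the rate cannot be improved, even by a rule that knows the distribution of the data.

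**Theorem 4.** *Let $K,n_0,n_1\ge1$ and $\delta\in[0,1]$, and let $V$ be a uniformly random subset of size $n_1$. There is a random standard data set that, given $V$, satisfies Assumptions 1 and 2 with $D=K$, $L=K/2$ and $\beta=B=1$, such that every rule $\tilde V$ based on the data has*

$$\mathbb E\,|\tilde V\,\triangle\,V|\ge c\,\min\big\{n_0,\ n_1(\delta+n_0^{-1/K})\big\}.$$

*Here $c>0$ depends only on $K$.*

Combining these theorems with Proposition 1 and Corollary 1 gives the case of most practical interest.

**Corollary 2.** *Consider standard data sets with $\theta_i=Q_i\in[0,1]^K$ and $\delta_i\le\delta\le1$ that satisfy Assumption 2. Hold $P$, $\beta$ and $B$ fixed, and let $n_1/n$ stay bounded away from 0 and 1. A smallest admissible set can be computed in polynomial time and misclassifies $O(\delta n+n^{1-1/K})$ couples in expectation. No rule attains a smaller order in all such markets. If $K=1$ and $\delta=0$, the expected number of misclassified couples is bounded independently of $n$.*

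**Remarks.** First, the rule has no tuning parameter and does not use $L$, $\beta$ or $B$. Second, the errors are a vanishing fraction of $n_0$ once $n_0$ is much larger than $\delta n_1+n_1^{D/(D+1)}$, and Theorem 4 shows that this threshold is sharp. For $D=1$ and $\delta=0$ it has the same square-root order as the detection threshold for Lipschitz curves in Arias-Castro et al. (2006). Third, the term $\delta n_1$ cannot be removed, so the guarantee is useful only when most private spending is assignable, as in the data of Lise and Yamada (2019). Finally, the model has no frictions. A couple held together by search costs or by unobserved match quality may be classified as committed.

## 5 Conclusion

We treated commitment as an object to be learned from household data. With transfers and common private prices, everything the data say about it is contained in one partial order. Price variation can remove that structure entirely. In large smooth markets that satisfy our density conditions, the smallest committed set is nonetheless close to the true one, provided that private consumption is nearly assignable.

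Freer and Surana use knowledge of who is committed to learn who consumes what. Our results show that the inference can also run in the opposite direction. We have not applied the method to survey data. Comparing its classification with marital status, children and joint assets would be a natural next step.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Necessity.** Suppose household $(i,j)$ receives a net transfer $\tau\ge a_{ij}(x)$. It can buy $x_i$, $q_j-x_j$ and $Q_i\vee Q_j$, which leaves its members weakly better off. If $\tau>a_{ij}(x)$, it can buy more of every good. Hence a permissible path with nonpositive weights, one of them negative, gives a permissible blocking coalition.

If a permissible path has negative total weight, transfers within its interior couples can spread the slack equally over its households. The path then blocks with transfers.

**Sufficiency.** Give an individual whose current bundle is $\omega^*$ the utility $\min_l(\omega_l-\omega_l^*)$. A household with net transfer $\tau$ can then make its members weakly better off only if $a_{ij}(x)\le\tau$. If one member is also strictly better off, the inequality is strict.

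A permissible coalition splits into permissible paths and couples that stay together, and net transfers sum to zero on each piece. A couple that stays together cannot gain, since $a_{ii}=0$. So if the coalition blocks, the piece containing a strict gain is a path that violates the stated condition.

**Equivalence with (1).** Summing (1) along a permissible path shows that its weight is nonnegative. Conversely, contract $\bar N\setminus V$ to one vertex. Simple cycles of the resulting multigraph are permissible paths, so none is negative. Taking $z_i$ to be the distance from $i$ to the contracted vertex gives (1). ∎

### A.2 Constructing Data Sets

Write $f_i(\pi)=\pi\cdot x_i-z_i$, with $f_0=0$. The inequalities in (1) become

$$f_j(p_{ij})\le f_i(p_{ij})+c_{ij}.\tag{3}$$

Given private prices and private bundles, any constants $(c_{ij})_{i\ne j}$ arise from a data set. To see this, let every couple consume $H$ units of one public good with price 1. Set $y_{ij}=p_{ij}\cdot q_j+H-c_{ij}$, where $c_{ii}=0$. These incomes are positive for large $H$.

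We therefore specify data sets through (3), always with $X_i=[0,q_i]$. To *switch off* a pair means to choose $c_{ij}$ so large that the finitely many solutions we exhibit satisfy its inequality.

### A.3 Proof of Theorem 1

Put $t_i=p\cdot x_i-z_i$ and $t_0=0$. For distinct $i,j\in N$, inequality (3) reads $t_j-t_i\le b_{ij}$. Each remaining constraint involves a single couple. These constraints can be met for a given $t_i$ exactly when $t_i\in I_i$ if $i\in V$, and $t_i\in U_i\subseteq I_i$ otherwise.

Hence, with $F=N\setminus V$, the set $V$ is admissible if and only if all $I_i$ are nonempty and some $t$ satisfies

$$t_0=0,\qquad t_j-t_i\le b_{ij}\ \ (i\ne j\text{ in }\bar N),\qquad t_i\in U_i\ \ (i\in F).\tag{4}$$

For $F=\emptyset$, this system is solvable exactly when $b$ has no negative cycle. This proves the first claim.

**Order.** The relation $\prec$ is irreflexive because $\ell_i\le u_i$. If $h\prec i\prec j$, then

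$$u_h+d(h,j)\le u_h+d(h,i)+d(i,j)<\ell_i+d(i,j)\le u_i+d(i,j)<\ell_j ,$$

so $h\prec j$.

**Necessity.** Set $\ell_0=u_0=0$. A solution of (4) satisfies

$$\ell_j\le t_j\le t_i+d(i,j)\le u_i+d(i,j)\quad\text{for all } i,j\in F\cup\{0\}.$$

Thus $F\subseteq E$ and $F$ is an antichain.

**Sufficiency.** Let $F\subseteq E$ be an antichain, and define

$$t_j=\min_{i\in F\cup\{0\}}\big(u_i+d(i,j)\big),\qquad j\in\bar N.$$

The triangle inequality gives $t_j-t_i\le b_{ij}$. For $j\in F\cup\{0\}$, the term $i=j$ gives $t_j\le u_j$. Eligibility and the antichain property make every term at least $\ell_j$. So $t$ solves (4).

**Realization.** Take a strict partial order $\prec^*$ on $E^*\subseteq N$. Use one private good with price 1, and let $q_i=1$. Set $c_{ij}=-2$ if $i\prec^*j$, set $c_{i0}=-2$ if $i\notin E^*$, and set $c_{ij}=3n$ for all other pairs with $i\neq j$.

Then $b=c$. Moreover, $U_i=[0,1]$ on $E^*$ and $U_i=\emptyset$ elsewhere. A simple path or cycle has at most $n+1$ edges, so its length is positive if it uses an edge of length $3n$. The edges of length $-2$ form an acyclic graph, and from $i\in E^*$ they reach exactly the $j$ with $i\prec^*j$. Hence there is no negative cycle and $E=E^*$. Finally, $1+d(i,j)<0$ holds on $E^*$ exactly when $i\prec^*j$. ∎

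### A.4 Proof of Proposition 1

We have $P\cdot(Q_i\vee Q_j)=\frac12P\cdot Q_i+\frac12P\cdot Q_j+\Delta_{ij}$. Together with the budget equality of couple $j$, this gives

$$a_{ij}(x)=e_i-e_j+\Delta_{ij},\qquad e_0=0.$$

**Necessity.** A single edge between vertices outside $V$ is a permissible path. Under either notion of the core, it follows that $|e_i-e_j|\le\Delta_{ij}$ on $\bar N\setminus V$. This implies (2).

**Sufficiency.** Following McShane (1934), for $j\in\bar N\setminus V$ put

$$e_j=\min_{i\in\bar N\setminus V}\big(s_i+\tfrac12\delta_i+\Delta_{ij}\big).$$

By (2), $|e_j-s_j|\le\delta_j/2$. So $e_0=0$, and each other $e_j$ is attained by some $x_j\in X_j$. Since $\Delta$ satisfies the triangle inequality, $e_j\le e_i+\Delta_{ij}$ on $\bar N\setminus V$.

Choose $x_j\in X_j$ arbitrarily for $j\in V$. A path from $i$ to $j$ has weight at least $e_i-e_j+\Delta_{ij}$, which is nonnegative if the path is permissible. So $V$ is admissible with transfers, and hence also without them. ∎

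### A.5 Proof of Theorem 2

**Part (i).** Theorem 1 shows that common prices give a pairwise identified set.

For the converse, suppose first that $p_{hi}=p_{ij}$ for all distinct $h,i,j\in N$. Given $j,j'\ne i$, we can choose $h\notin\{i,j,j'\}$ because $n\ge4$, and then $p_{ij}=p_{hi}=p_{ij'}$. So $p_{ij}$ depends only on $i$, and the equality $p_{hi}=p_{ij}$ makes it constant.

If prices are not common, there are therefore distinct $h,i,j$ and a good with price $\pi$ at $(h,i)$ and price $\pi'\ne\pi$ at $(i,j)$. Let couple $i$ consume one unit of this good, of which the husband receives $\xi\in[0,1]$. Let all other private consumption be zero. Put $\eta=\frac12\min\{\pi',|\pi'-\pi|\}$. Switch off all pairs except $(h,i)$ and $(i,j)$, and let their inequalities be

$$\pi(\xi-\tfrac12)\le z_i-z_h,\qquad \pi'(\xi-\tfrac12)\ge\eta+z_i-z_j .$$

These are inconsistent when $z_h=z_i=z_j=0$. They can be solved with only one of these variables nonzero, in each of three ways:

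- Take $\xi=1$ and $z_h=-\pi/2$.
- Take $\xi=0$ and $z_j=\eta+\pi'/2$.
- Take $\xi\in\{0,1\}$ with $(\pi'-\pi)(\xi-\frac12)\ge\eta$, and $z_i=\pi(\xi-\frac12)$.

So $V$ is admissible exactly when it meets $\{h,i,j\}$. This family is not pairwise.

**Part (ii).** Index the private goods by the minimal members $S$ of the family. Couple $n$ consumes two units of each good, and the other couples consume none. Let $\xi_S\in[0,2]$ be the consumption of husband $n$, and put $T=\sum_S\xi_S$ and $T_i=\sum_{S\ni i}\xi_S$.

At $(0,n)$, good $S$ has price $1-\varepsilon+\frac\varepsilon2\mathbf 1[n\in S]$. At $(i,n)$ with $1\le i<n$, it has price $1+\varepsilon\mathbf 1[i\in S]$. All other prices are 1. Switch off all pairs except $(n,0)$, $(0,n)$ and the pairs $(i,n)$, and let their inequalities be

$$T-z_n\ge1,\tag{5}$$

$$(1-\varepsilon)T+\tfrac\varepsilon2T_n-z_n\le1-\varepsilon,\tag{6}$$

$$T+\varepsilon T_i-z_n\le1-z_i\qquad(1\le i<n).\tag{7}$$

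Suppose $V$ is admissible. Subtracting (6) from (5) gives $T\ge1$, so $\xi_S>0$ for some $S$. If $i<n$ and $i\notin V$, then (5) and (7) give $T_i=0$. If $n\notin V$, then (6) and $T\ge1$ give $T_n=0$. Hence $S\subseteq V$.

Conversely, suppose $V$ contains a minimal member $S$. Let $\lambda=2$ if $n\in S$, and $\lambda=1$ otherwise. Set $\xi_S=\lambda$, $z_n=\lambda-1$, and $z_i=-\varepsilon\lambda$ for $i\in S\setminus\{n\}$. Set all other variables to zero. Then (5)–(7) hold with equality and $z$ vanishes outside $V$.

**Part (iii).** A feedback vertex set of a directed graph is a set of vertices that meets every directed cycle. Finding a smallest one is NP-hard (Karp, 1972). Subdividing every arc does not change the minimum size. We may therefore assume that the vertex set $N$ is split into two regions and that every arc joins different regions.

Give the two regions prices $1$ and $1+\varepsilon$. Let $\pi_i$ be the price in the region of $i$, and $\pi_i'$ the other price. Set $p_{ij}=\pi_i$ for $i\in N$, set $p_{0j}=\pi_j$, and let $q_i=2$. Put $\gamma=\varepsilon/(6n)$. Let $c_{ij}=-\gamma$ on arcs and $c_{ij}=3$ on all other pairs with $i\ne j$.

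With $g_i(\pi)=f_i(\pi)-\pi=\pi(x_i-1)-z_i$, the inequality for an arc $(i,j)$ is

$$g_j(\pi_j')\le g_i(\pi_i)-\gamma,\qquad\text{where }\pi_j'=\pi_i.\tag{8}$$

If $i,j\notin V$, this forces $x_j<x_i$. So every admissible set is a feedback vertex set.

Conversely, let $V$ be a feedback vertex set. Give the vertices outside $V$ ranks in $\{1,\dots,n\}$ that increase along arcs. For these vertices set $x_i=1-\gamma\operatorname{rank}(i)$ and $z_i=0$. Then (8) holds for arcs between them, and their $g_i$ lie in $[-2n\gamma,0]$ at both prices.

For $i\in V$, choose the affine function $g_i$ with $g_i(\pi_i)=3n\gamma$ and $g_i(\pi_i')=-3n\gamma$. Its slope is $\pm1$, so $x_i\in\{0,2\}$ is feasible. Now (8) also holds for every arc with an end in $V$. All $f_i$ lie in $[0,3]$ at both prices, so the remaining inequalities hold as well. The admissible sets are thus exactly the feedback vertex sets. ∎

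### A.6 Proof of Theorem 3

Call two points $(\theta,s)$ and $(\theta',s')$ *compatible* if $|s-s'|\le L\|\theta-\theta'\|+\delta$. A single edge between non-committed couples is a permissible path. By Lemma 1 and Assumption 1, the couples outside any admissible set are therefore pairwise compatible. We first bound how many committed couples can be compatible with one another.

**Lemma 2.** *Let $\mu=n_1^{D/(D+1)}+\delta n_1$. Fix a cube $R\subset\mathbb R^D$ of side $a$ and a point $(\theta_*,s_*)$ with $\theta_*\in R$. Draw at most $n_1$ independent points of $\mathbb R^D\times\mathbb R$ with densities at most $B$. Let $W$ be the largest number of them that have types in $R$ and are compatible with each other and with $(\theta_*,s_*)$. Then*

$$\mathbb E\,e^W\le\exp(C_0\,\mu\,a^D),\qquad C_0=2\max\{1,\,8eBL,\,4eB\}.$$

*Proof.* Fix types $\theta_1,\dots,\theta_t\in R$. We claim that the set of $(s_1,\dots,s_t)$ making all $t+1$ points compatible has volume at most

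$$\prod_{u=1}^t2\big(2La\,u^{-1/D}+\delta\big).$$

Divide $R$ into $\lfloor t^{1/D}\rfloor^D\le t$ equal cubes, each of side at most $2at^{-1/D}$. Two of the $t+1$ types share a cube, and at least one of these two does not belong to the fixed point. Given the other indices, its index is confined to an interval of length $2(2Lat^{-1/D}+\delta)$. Integrating it out proves the claim by induction on $t$.

There are at most $n_1^t/t!$ subsets of size $t$, so

$$e^t\,\mathbb P(W\ge t)\le\prod_{u=1}^t\left(\frac{4eBL\,n_1a^{D+1}}{u^{1+1/D}}+\frac{2eB\,\delta n_1a^D}{u}\right).$$

Put $\Lambda=C_0\mu a^D/2$. The $u$-th factor is at most

$$\tfrac12(\Lambda/u)^{1+1/D}+\tfrac12(\Lambda/u)\le(\Lambda/u)\max\{1,\Lambda/u\}.$$

Also, $\prod_{u\ge1}\max\{1,\Lambda/u\}=\Lambda^{\lfloor\Lambda\rfloor}/\lfloor\Lambda\rfloor!\le e^\Lambda$. Hence $e^t\,\mathbb P(W\ge t)\le e^\Lambda\Lambda^t/t!$. Summing over $t\ge0$ gives $\mathbb E\,e^W\le e^{2\Lambda}$. ∎

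We now prove the theorem. Implied constants depend only on $D$, $L$, $\beta$ and $B$. Let $F=N\setminus V$, $S=V\setminus\hat V$ and $T=\hat V\setminus V$. Since $|\hat V|\le|V|$, we have $|T|\le|S|$, so it suffices to bound $\mathbb E|S|$. Put $C_1=4^DC_0$.

**Case 1: $C_1\mu>\beta n_0/6$.** For $j\in V$, let $W_j$ be the variable of Lemma 2 for the other committed couples, with $R=[0,1]^D$ and fixed point $(\theta_j,s_j)$. The couples in $S$ are pairwise compatible, so $e^{|S|-1}\le\sum_{j\in V}e^{W_j}$. We apply Lemma 2 conditionally on $(\theta_i,s_i)_{i\in F\cup\{j\}}$. Jensen's inequality then gives

$$\mathbb E|S|\le1+\log n_1+C_0\mu=O(\mu).$$

If $\delta n_1\ge n_1^{D/(D+1)}$, this is $O(\delta n_1)$. Otherwise $\mu\le2n_1^{D/(D+1)}$, and the case assumption gives $n_0=O(n_1^{D/(D+1)})$. It follows that $\mu=O(n_1n_0^{-1/D})$, as required.

**Case 2: $C_1\mu\le\beta n_0/6$.**

*Step 1: distance from the non-committed couples.* Let

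$$\varphi(\theta)=\min_{i\in F}\big(s_i+L\|\theta-\theta_i\|\big).$$

This function is $L$-Lipschitz. Compatibility within $F$ gives $|s_i-\varphi(\theta_i)|\le\delta$ for all $i\in F$. For $j\in V$, define

$$r_j=\frac{|s_j-\varphi(\theta_j)|-2\delta}{2L},\qquad\rho_j=\min\{r_j,1\}.$$

If $i\in F$ and $\|\theta_i-\theta_j\|<r_j$, then

$$|s_j-s_i|\ge2Lr_j+\delta-L\|\theta_i-\theta_j\|>L\|\theta_i-\theta_j\|+\delta,\tag{9}$$

so $i$ and $j$ are incompatible. Let $V_0=\{j\in V:r_j\le0\}$. The density bound gives $\mathbb E|V_0|\le4B\delta n_1$.

*Step 2: localization.* Let $Z(\theta,r)$ be the number of $i\in F$ with $\|\theta_i-\theta\|<r$. For $j\in V\setminus V_0$, put $Z_j=Z(\theta_j,\rho_j)$. Let $W_j$ be the variable of Lemma 2 for the other committed couples, now with $R$ the cube of side $4\rho_j$ centered at $\theta_j$ and with fixed point $(\theta_j,s_j)$.

We use the greedy selection from Vitali's covering lemma. Go through $S\setminus V_0$ in decreasing order of $\rho_j$. Retain $j$ if the open ball of radius $\rho_j$ around $\theta_j$ misses the balls already retained. Let $S^*$ be the set of retained couples.

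The type of each discarded couple is within $2\rho_j$ of $\theta_j$ for some $j\in S^*$. Since $S$ is pairwise compatible,

$$|S|\le|V_0|+\sum_{j\in S^*}(1+W_j).$$

The retained balls are disjoint. By (9), every non-committed couple whose type lies in one of them belongs to $T$. Thus $|T|\ge\sum_{j\in S^*}Z_j$. Using $|S|\le2|S|-|T|$ and $1+v\le e^v$, we obtain

$$|S|\le2|V_0|+2\sum_{j\in S^*}\big(1+W_j-\tfrac12Z_j\big)\le2|V_0|+2\sum_{j\in V\setminus V_0}e^{W_j-Z_j/2}.\tag{10}$$

The right-hand side no longer depends on $\hat V$.

*Step 3: expectations.* Fix $j\in V$ and condition on $(\theta_i,s_i)_{i\in F\cup\{j\}}$. This determines $\rho_j$ and $Z_j$. When $r_j>0$, Lemma 2 bounds the conditional mean of $e^{W_j}$ by

$$\exp(C_1\mu\rho_j^D)\le\exp(\beta n_0\rho_j^D/6).$$

On the event $r_j\ge1$ we have $Z_j=n_0$ almost surely. As $\beta\le1$, this event contributes at most $e^{-n_0/3}$ to the mean of $e^{W_j-Z_j/2}$.

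Now consider the event $0<r_j<1$. For fixed $\theta\in[0,1]^D$ and $r\le1$, the ball of radius $r$ around $\theta$ meets $[0,1]^D$ in volume at least $r^D$. Hence

$$\mathbb E\,e^{-Z(\theta,r)/2}\le\big(1-(1-e^{-1/2})\beta r^D\big)^{n_0}\le\exp(-\beta n_0r^D/3).$$

Given the non-committed couples, bound the density of $(\theta_j,s_j)$ by $B$ and substitute $s_j=\varphi(\theta_j)\pm(2\delta+2Lr)$. Each of the two branches has Jacobian $2L$, and $\varphi$ disappears from the integrand. Averaging over the non-committed couples then yields

$$\begin{aligned}
\mathbb E\big[e^{W_j-Z_j/2};\,0<r_j<1\big]&\le4LB\int_{[0,1]^D}\int_0^1e^{\beta n_0r^D/6}\;\mathbb E\,e^{-Z(\theta,r)/2}\,dr\,d\theta\\
&\le4LB\int_0^\infty e^{-\beta n_0r^D/6}\,dr=O(n_0^{-1/D}).
\end{aligned}$$

Since $e^{-n_0/3}=O(n_0^{-1/D})$, taking expectations in (10) gives $\mathbb E|S|=O\big(n_1(\delta+n_0^{-1/D})\big)$. ∎

### A.7 Proof of Theorem 4

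**Construction.** Let $h=1/\lceil n_0^{1/K}\rceil$, and divide $[0,1]^K$ into $G=h^{-K}$ cells of side $h$. Then $n_0\le G\le2^Kn_0$. The *center* of a cell is the concentric cube of side $h/2$. Its *slab* is the product of its center with $[0,w]$, where $w=\delta/2+h/8\le1$.

Draw all $Q_i$ independently and uniformly from $[0,1]^K$. Call a non-committed couple *isolated* if it lies in the center of its cell and no other non-committed couple lies in that cell. Given the $Q_i$, draw the $s_i$ independently as follows:

- For a committed couple, $s_i$ is uniform on $[0,1]$.
- For an isolated couple, $s_i$ is uniform on $[0,w]$.
- For any other couple, $s_i=0$.

There is one private good, and all prices equal 1. Let $q_i=4$, $X_i=[2-\delta/2,\,2+\delta/2]$, and

$$y_i^m=2+\tfrac12\sum_JQ_{iJ}-s_i,\qquad y_i^w=2+\tfrac12\sum_JQ_{iJ}+s_i .$$

This is a standard data set with $e_i=x_i-2+s_i$, so it has midpoints $s_i$ and lengths $\delta_i=\delta$.

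An isolated couple is at distance at least $h/4$ from the origin and from every other non-committed couple. For any pair in $\bar N\setminus V$ that involves it, we therefore have $|s_i-s_j|\le w\le\Delta_{ij}+\delta/2$. All other pairs in $\bar N\setminus V$ have $s_i=s_j=0$. By Proposition 1, $V$ is admissible. The remaining parts of Assumptions 1 and 2 hold by construction.

**Ambiguous cells.** Call a cell *ambiguous* if it contains an isolated couple and its slab contains a committed couple. A given cell contains an isolated couple with probability

$$\frac{n_0}{2^KG}\Big(1-\frac1G\Big)^{n_0-1}\ge\frac{n_0}{2^KGe}.$$

Its slab has volume $v=w/(2^KG)\ge w/(4^Kn_0)$. Independently, the slab contains a committed couple with probability $1-(1-v)^{n_1}\ge\frac12\min\{1,n_1v\}$. The expected number of ambiguous cells is thus at least

$$\frac1{2^{K+1}e}\min\{n_0,\ 4^{-K}n_1w\}.\tag{11}$$

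**Errors.** Giving the rule more information can only reduce the smallest attainable error. So reveal the ambiguous cells, the set $A$ of couples in the slab of each, and the data and status of all other couples.

Each set $A$ has at least two members, exactly one of which is non-committed. The model is invariant under relabeling, so this member is uniformly distributed on $A$. Whichever member it is, the points $(Q_i,s_i)_{i\in A}$ are independent and uniform on the slab, independently across slabs. Observing them therefore adds no information about status.

Each member of $A$ is thus non-committed with conditional probability $1/|A|\le\frac12$, and is misclassified with probability at least $1/|A|$. Every ambiguous cell contributes at least one expected error. The theorem follows from (11) and $w\ge(\delta+n_0^{-1/K})/16$. ∎
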